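# Explosive forecasts from stationary daily curves: the limits of a dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho, Goude, Brossat and Yao (2013) forecast a daily curve by regressing its first $q$ singular scores on the first $K$ singular scores of the previous day, and reach longer horizons by iteration. We determine how unstable this recursion can be for a stationary series of curves observed at $p>q$ points, even when the covariances are known. It is non-explosive for every such series if and only if $K\le q$. For $K>q$, its worst-case spectral radius is exactly $(\kappa+1)/(2\sqrt\kappa)$, where $\kappa$ bounds the condition number of the covariance matrix. Explosion is compatible with an arbitrarily clear eigenvalue gap and almost optimal one-day forecasts. Our main result concerns curves cut from a single stationary scalar record. There the worst-case spectral radius, over all records and all $K$, is of exact order $\log p$ when $q=1$. For large $p$ and every $2\le q<p$, its logarithm is of exact order $q\log(2p/q)$.

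## 1 Introduction

A power system is scheduled several days in advance, whereas models for its load are usually fitted and compared one day ahead. The gap is commonly bridged by feeding each forecast back into the model. This is safe only if the fitted recursion does not explode.

Cho et al. (2013) treat daily loads as curves, and reduce their dimension by a singular value decomposition (SVD) of the covariance between successive days. They call the rank $r$ of this covariance the correlation dimension, and their Theorem 1 shows that $r$ response scores carry the whole regression. Their illustration regresses $q=4$ response scores on $K=10$ regressor scores, with $q$ chosen by majority voting, and then iterates the fit. Since real covariances seldom have exactly low rank, one would like the reduction to remain valid when the discarded singular values are merely small. We show that for iterated forecasts it does not, and we measure the worst possible failure.

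We study one stationary series of curves on a grid of $p$ points, with the previous day's curve as the only regressor. For general curves, Theorem 1 identifies the pairs $(q,K)$ that are always safe, and gives the exact worst case for the others in terms of the condition number. Theorem 2 gives an explosive example in which neither the voting rule nor the one-day error reveals any problem.

These examples treat each day as an arbitrary vector, and one may hope for better behaviour when the days are segments of one stationary scalar record. Theorem 3 shows that the spectral radius is then bounded in terms of $p$ and $q$ alone. Its worst case, with $K$ unrestricted, is logarithmic in $p$ for $q=1$, polynomial for each fixed $q\ge2$, and exponential when $q$ is a fixed fraction of $p$.

Several earlier results point towards stability. Yule–Walker vector autoregressions are stable (Whittle, 1963), and this covers Yule–Walker fits to principal component scores in the framework of Aue et al. (2015). Balanced truncation, which rests on the SVD of an *infinite* Hankel matrix, also preserves stability (Pernebo and Silverman, 1982). Singular scores of curves were studied by Yang et al. (2011), and Otto and Winter (2025) develop inference for dynamic regression on such scores under an exact finite-rank assumption.

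The closest negative results come from subspace identification. Methods based on finite Hankel matrices can return unstable models (Maciejowski, 1995) or invalid covariance sequences (Lindquist and Picci, 1996; Dahlén et al., 1998). Thus the possibility of failure is known for related algorithms. We are not aware of earlier matching upper and lower bounds on its size.

Section 2 treats general stationary curves and describes a remedy. Section 3 turns to scalar records and includes a worked example. Section 4 concludes, and the Appendix contains the proofs.

## 2 Iterating the reduced regression

### 2.1 Stability under dimension reduction

Let $Y_i\in\mathbb R^p$ be stationary with mean zero. Put $C=\operatorname{var}(Y_i)$ and $\Sigma=\operatorname{cov}(Y_i,Y_{i-1})$, and assume that the smallest eigenvalue $c_{\min}$ of $C$ is positive. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\rho(\cdot)$ for the spectral radius. By the Cauchy–Schwarz inequality,

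$$R=C^{-1/2}\Sigma C^{-1/2}\quad\text{satisfies}\quad\|R\|\le1.\tag{1}$$

Conversely, any pair $(C,\Sigma)$ with $\|R\|<1$ belongs to a stationary Gaussian VAR(1) series with coefficient $\Sigma C^{-1}$.

Write the SVD as $\Sigma=\sum_js_j\varphi_j\psi_j'$ with $s_1\ge s_2\ge\cdots$. The eigenvalues used by Cho et al. (2013) are $\lambda_j=s_j^2$. Let $\Phi_q=(\varphi_1,\dots,\varphi_q)$, $\Psi_K=(\psi_1,\dots,\psi_K)$ and $C_K=\Psi_K'C\Psi_K$. Regressing $\Phi_q'Y_i$ on $\Psi_K'Y_{i-1}$ gives the forecast $B_{q,K}Y_{i-1}$, where

$$B_{q,K}=\Phi_q\Phi_q'B_K,\qquad B_K=\Sigma\Psi_KC_K^{-1}\Psi_K'.\tag{2}$$

The $h$-day forecast made on day 0 is $B_{q,K}^hY_0$.

**Definition 1.** The *root* of the reduction is $\rho_{q,K}=\rho(B_{q,K})$. The reduction is *explosive* if $\rho_{q,K}>1$.

Since $\mathbb E\|B_{q,K}^hY_0\|^2\ge c_{\min}\rho_{q,K}^{2h}$, the forecast error of an explosive reduction grows exponentially with the horizon.

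**Theorem 1.**

(i) If $K\le q$ or $q\ge r$, then $\operatorname{var}(B_{q,K}^hY_0)\preceq C$ for all $h$, and $\rho_{q,K}\le1$.

(ii) Let $1\le q<K\le p$ and $\kappa>1$. Over all stationary series for which $C$ has condition number at most $\kappa$,

$$\sup\rho_{q,K}=\frac{\kappa+1}{2\sqrt\kappa}>1.$$

The supremum is approached by Gaussian VAR(1) series with distinct singular values.

We add two comments.

(a) The upper bound in (ii) holds with any orthogonal projection in place of $\Phi_q\Phi_q'$. In the worst case, the singular directions are therefore as harmful as any directions can be.

(b) The instability is not caused by sampling error. For an ergodic series with gaps after $s_q$ and $s_K$ (or with $K=p$), the estimate of $B_{q,K}$ converges almost surely, and so does its root.

### 2.2 Choice of the dimension

To choose $q$, Cho et al. (2013) fix an integer $d$ and a constant $c_*>0$, and minimise $\ell(k)+\tau k$ over $k$. Here

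$$\ell(k)=d^{-2}\sum_{j=k+1}^d\hat\lambda_j\qquad\text{or}\qquad\ell(k)=\log\Big(c_*+d^{-2}\sum_{j=k+1}^d\hat\lambda_j\Big),$$

and we have absorbed their sample-size factor into $\tau$. Their voting rule returns the $k$ that is chosen over the longest range of $\tau$. We let $\tau$ run from zero to the first value at which $k=0$ is chosen.

**Theorem 2.** Fix $q\ge1$, $d>2q$, $c_*>0$ and $\delta>0$, and let $p=K=3q$. There is a 2-dependent Gaussian VAR(1) series, with $r=2q$ and distinct non-zero $\lambda_j$, for which:

(i) $\lambda_{q+1}<\delta\lambda_q$, and voting with either criterion returns $q$ with probability tending to one as the sample grows;

(ii) the one-day mean squared error of $B_{q,K}$ is at most $1+\delta$ times that of the best predictor;

(iii) $\rho_{q,K}>1/\delta$, and the two-day mean squared error exceeds $\mathbb E\|Y_0\|^2/\delta$.

In particular, the consistency that Cho et al. (2013) establish for a fixed penalty constant does not carry over to voting.

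### 2.3 Standardising the regressor

For $0\le\alpha\le1/2$, replace $\Phi_q$ in (2) by the first $q$ left singular vectors of $\Sigma\Psi_KC_K^{-\alpha}$, and denote the resulting root by $\rho^{(\alpha)}_{q,K}$. For $K\ge q$, the value $\alpha=0$ gives the original method.

**Proposition 1.** If $C$ has condition number at most $\kappa$, then $\rho^{(\alpha)}_{q,K}\le\kappa^{1/2-\alpha}$. For $q=1$ and $K=p=2$, some such Gaussian VAR(1) series has $\rho^{(\alpha)}_{q,K}\ge\kappa^{1/2-\alpha}/5$.

Hence $\alpha=1/2$ is the only member of this family that is never explosive. It is reduced-rank regression on the $K$ scores (Izenman, 1975), and corresponds to the predictive factors of Kargin and Onatski (2008) and to the standardisation in Remark (c) of Cho et al. (2013). It also minimises the one-day error among rank-$q$ linear forecasts from these scores. Its stability follows from a standard Lyapunov argument; the lower bound shows that partial standardisation is not enough.

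## 3 Daily curves cut from a stationary record

### 3.1 The worst-case growth rate

Now let $x_t$ be a real stationary series with autocovariance $\gamma$, and let $Y_i=(x_{(i-1)p+1},\dots,x_{ip})'$. Then

$$C=\big(\gamma(u-v)\big)_{u,v=1}^p,\qquad\Sigma=\big(\gamma(p+u-v)\big)_{u,v=1}^p.$$

Reversing the columns of $\Sigma$ gives the Hankel matrix $H=(\gamma(u+v-1))$, which has the same singular values.

Let $\rho^*(p,q)$ be the supremum of $\rho_{q,K}$ over all $K\le p$ and all such records with $C$ non-singular and $s_q>s_{q+1}$. The condition number is not restricted.

**Theorem 3.**

(i) For every $p\ge2$,

$$\frac{\lfloor\log_2p\rfloor}{80\pi}\le\rho^*(p,1)\le1+2\lceil\log_2p\rceil.$$

(ii) There are positive absolute constants $c_1,c_2,p_0$ such that, for all $p\ge p_0$ and $2\le q<p$,

$$c_1\,q\log\frac{2p}{q}\le\log\rho^*(p,q)\le c_2\,q\log\frac{2p}{q}.$$

The lower bounds remain true if the supremum is restricted to $K=p$ and to Gaussian autoregressive records of order $2p-1$.

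Three comments help to interpret the theorem.

(a) For general curves, the root is unbounded already at $p=2$, by Theorem 1. For a record it is bounded, because $C$ and $\Sigma$ are built from the same autocovariances.

(b) No bound is uniform in the number of readings per day, even with one response score.

(c) Our extremal records are close to deterministic. Theorem 1 shows that some ill-conditioning is necessary for a large root. The constants are not optimised, and the lower bounds are not intended as numerical estimates at $p=48$.

### 3.2 An illustration

A large root needs only a few harmonics. Measure time in days, and consider the smooth stationary record

$$x(t)=a_0/\sqrt2+\sum_{k=1}^2\{a_k\cos(\pi kt)+b_k\sin(\pi kt)\},$$

with independent standard normal coefficients. Its daily curves span a five-dimensional subspace of $\mathcal L_2[-1/2,1/2]$, so every $K\ge5$ amounts to using the whole regressor.

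Let $\Pi_0$ be the projection onto the span of $1,\cos2\pi u,\sin2\pi u$, and let $\Pi_1$ be the projection onto the span of $\cos\pi u,\sin\pi u$. Then $C=(\Pi_0+\Pi_1)/2$ and $\Sigma=(\Pi_0-\Pi_1)/2$. Direct integration gives the principal angles between the two spans:

$$\cos^2\vartheta_1=\frac{64}{9\pi^2},\qquad\cos^2\vartheta_2=\frac{88}{9\pi^2}.$$

The space splits into a line and two planes, each invariant under both projections. On these, $2\Sigma$ has eigenvalues $1$, $\pm\sin\vartheta_1$ and $\pm\sin\vartheta_2$. An arbitrarily small increase in $\operatorname{var}(a_0)$ separates the last two singular values, and $q=4$ then keeps one eigenvector $\varphi$ from the last plane.

The record has period two, so $\Sigma C^{-1}\Sigma=C$. In the limit of a vanishing perturbation, the reduction therefore has the eigenvalue

$$\varphi'\Sigma C^{-1}\varphi=\frac{\varphi'C\varphi}{\varphi'\Sigma\varphi}=\frac1{\sin\vartheta_2}\approx10.4.$$

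Thus $(q,K)=(4,10)$ retains about 99.4% of $\sum_j\lambda_j$, while its forecasts eventually grow tenfold each day.

## 4 Conclusions

Truncation at the exact correlation dimension is safe. Truncation below it, with more regressor scores than response scores, can turn a stationary series into an explosive recursion, however small the discarded eigenvalues are. We have found the exact worst root for general curves. For scalar records, we have found the order of the worst root when $q=1$ and the order of its logarithm otherwise. The best constants in Theorem 3(ii) remain open.

These are worst-case results for a single stationary class of days. They do not show that the French load models, which use several classes and a temperature regressor, are unstable. In the setting studied here, explosion is ruled out by taking $K\le q$, or by standardising the regressor scores before the response directions are chosen.

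## Appendix: Proofs

Let $Q_K$ be the orthogonal projection onto the range of $C^{1/2}\Psi_K$. Then

$$C^{-1/2}B_KC^{1/2}=RQ_K,\tag{3}$$

which is a contraction by (1).

### A.1 Proof of Theorem 1

Under either condition in (i), $\Phi_q\Phi_q'\Sigma\Psi_K=\Sigma\Psi_K$. Hence $B_{q,K}=B_K$, and (i) follows from (3).

For (ii), let $y$ be a complex unit eigenvector of $B_{q,K}$ with eigenvalue $\mu\ne0$. It lies in the span of $\Phi_q$, so $\mu=y^*B_Ky$. By (3) and the Kantorovich inequality,

$$|\mu|^2\le(y^*Cy)(y^*C^{-1}y)\le\frac{(\kappa+1)^2}{4\kappa}.$$

For sharpness, take $3/4<a<1$ and $0<b<1-a$. Consider the bivariate VAR(1) series with

$$C=\begin{pmatrix}\kappa&0\\0&1\end{pmatrix},\qquad\Sigma=\begin{pmatrix}b&a\sqrt\kappa\\a\sqrt\kappa&b\end{pmatrix}.$$

It exists because $\|R\|\le a+b<1$. Its singular values are $a\sqrt\kappa\pm b$, and its leading singular vectors both equal $\varphi=(1,1)'/\sqrt2$.

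Append independent AR(1) coordinates with distinct lag-one covariances. Of these, $q-1$ have variance $\kappa$ and lag-one covariance in $(\sqrt\kappa,\kappa)$. The other $p-q-1$ have variance one and lag-one covariance in $(0,1/4)$. The bivariate block now supplies singular values $q$ and $q+1$. Since $K\ge q+1$, the matrix $B_{q,K}$ has the eigenvalue

$$(a\sqrt\kappa+b)\,\varphi'C^{-1}\varphi=(a\sqrt\kappa+b)\frac{1+\kappa^{-1}}2.$$

Let $a\to1$. ∎

### A.2 Proof of Theorem 2

Let $\varepsilon_i$ be independent standard normal variables. For $a,b>0$, put

$$Z_i=(\varepsilon_i+a\varepsilon_{i-1}+\varepsilon_{i-2},\ b\varepsilon_i,\ b\varepsilon_{i-1})'.$$

This is an invertible linear function of $(\varepsilon_i,\varepsilon_{i-1},\varepsilon_{i-2})$. It is therefore a 2-dependent VAR(1) series, whose coefficient $B$ has rank two. Its best one-day predictor is $BZ_0=(a\varepsilon_0+\varepsilon_{-1},0,b\varepsilon_0)'$, with mean squared error $1+b^2$.

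Fix $a$, let $b\to0$, and write $e_1=(1,0,0)'$. Then $\Sigma\to2ae_1e_1'$, while the lag-two covariance $B\Sigma$ tends to $e_1e_1'$. Consequently $s_2/s_1\to0$ and, with suitable signs, $\varphi_1,\psi_1\to e_1$. The reduced forecast $\varphi_1\varphi_1'BZ_0$ thus has the same mean square limit as $BZ_0$. The non-zero eigenvalue of $\varphi_1\varphi_1'B$ is

$$\varphi_1'B\varphi_1=\frac{\varphi_1'B\Sigma\psi_1}{s_1}\longrightarrow\frac1{2a}.$$

The two-day forecast is this number times the one-day forecast. Its second moment tends to $(1+a^2)/(4a^2)$, whereas $\mathbb E\|Z_0\|^2\to2+a^2$.

Let $Y_i$ consist of $q$ independent copies of $Z_i$, multiplied by distinct constants in $[1,1.01]$. Choosing $a$ small and then $b$ small gives (ii), (iii) and the eigenvalue inequality in (i).

It remains to examine the vote. Put $\Delta_k=\ell(k-1)-\ell(k)$. The unique minimiser is $q$ whenever $\max_{k>q}\Delta_k<\tau<\min_{k\le q}\Delta_k$, and it is zero whenever $\tau>\max_k\Delta_k$. So $q$ wins if

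$$\min_{k\le q}\Delta_k-\max_{k>q}\Delta_k>\tfrac12\max_k\Delta_k.\tag{4}$$

For the first criterion, $\Delta_k=\hat\lambda_k/d^2$. For the second,

$$\frac{\hat\lambda_k}{c_*d^2+\sum_j\hat\lambda_j}\le\Delta_k\le\frac{\hat\lambda_k}{c_*d^2}.$$

We have $\lambda_1/\lambda_q\le1.01^4$, and both $\sum_j\lambda_j$ and $\lambda_{q+1}/\lambda_q$ can be made arbitrarily small. Since $\hat\lambda_j\to\lambda_j$ almost surely, (4) holds eventually. ∎

### A.3 Proof of Proposition 1

Put $M=B_KCB_K'=\Sigma\Psi_KC_K^{-1}\Psi_K'\Sigma'$ and $\Delta=\kappa^{1-2\alpha}$. By (3), $M\preceq C$. The condition number of $C_K$ is at most $\kappa$, so a positive multiple $M_\alpha$ of $\Sigma\Psi_KC_K^{-2\alpha}\Psi_K'\Sigma'$ satisfies $M\preceq M_\alpha\preceq\Delta M$.

Let $P$ project onto the first $q$ eigenvectors of $M_\alpha$, and set $A=PB_K$ and $W=PM_\alpha P$. Then $W\preceq M_\alpha\preceq\Delta C$, whence

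$$AWA'\preceq\Delta\,ACA'=\Delta\,PMP\preceq\Delta W.$$

If $y\ne0$ and $y^*A=\mu y^*$ with $\mu\ne0$, then $y^*Wy\ge y^*ACA'y>0$. The display now gives $|\mu|^2\le\Delta$.

For the lower bound, put $b=\kappa^{-1/2}$ and $a=b^{1-2\alpha}\in[b,1]$. Take

$$C=\begin{pmatrix}1&0\\0&b^2\end{pmatrix},\qquad R=\frac12\begin{pmatrix}a&1\\1&0\end{pmatrix}.$$

Then $\|R\|<1$, and

$$\Sigma C^{-\alpha}=\frac12\begin{pmatrix}a&a\\b&0\end{pmatrix},\qquad\Sigma C^{-1}=\frac12\begin{pmatrix}a&1/b\\b&0\end{pmatrix}.$$

The leading left singular vector of the first matrix is $(\cos\vartheta,\sin\vartheta)'$, with positive entries and

$$\sin2\vartheta=\frac{2ab}{\sqrt{4a^4+b^4}}\ge\frac{2b}{\sqrt5\,a}.$$

The root is therefore at least $\sin(2\vartheta)/(4b)\ge1/(5a)$. ∎

### A.4 Upper bounds in Theorem 3

By (2) and the definition of $Q_K$,

$$C^{-1/2}B_{q,K}C^{1/2}=\sum_{j\le q}s_j(C^{-1/2}\varphi_j)(C^{-1/2}\psi_j)'Q_K.$$

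Moreover, $s_jC^{-1/2}\varphi_j=RC^{1/2}\psi_j$ and $s_jC^{-1/2}\psi_j=R'C^{1/2}\varphi_j$. It follows that

$$\rho_{q,K}\le\sum_{j\le q}\min\left\{\frac{s_j}{c_{\min}},\ \frac{(\varphi_j'C\varphi_j)^{1/2}(\psi_j'C\psi_j)^{1/2}}{s_j}\right\}.\tag{5}$$

**The case $q=1$.** We use the halving argument familiar from triangular truncation (Kwapień and Pełczyński, 1970). Let $T_n$ be the covariance matrix of $n\le p$ consecutive readings. Split these readings into two halves. After one half is reversed, their cross-covariance is a submatrix of $H$. Hence

$$\|T_n-\gamma(0)I\|\le\|T_{\lceil n/2\rceil}-\gamma(0)I\|+s_1.$$

Iteration gives $\|C\|\le c_{\min}+2s_1\lceil\log_2p\rceil$. If $s_1\le c_{\min}$, the first bound in (5) is at most one. Otherwise the second is at most $1+2\lceil\log_2p\rceil$.

**General $q$.** In this subsection, $U\lesssim V$ means that $U\le(2p/q)^{cq}V$ for an absolute constant $c$. Note that $p\lesssim1$ and $2^q\lesssim1$. We write $\|a\|_1$ for the sum of the absolute coefficients of a polynomial $a$. The first lemma is a variant of a classical inequality of Mahler (1960).

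**Lemma 1.** If $\deg b\le n$ and $\deg y<p$, then

$$\|b\|_1\|y\|_1\le2^n\binom{p+2n}{n}^2\|by\|_1.$$

*Proof.* Factorise

$$b(z)=b_*\prod_i(1-\alpha_iz)\prod_l(z-\beta_l),\qquad|\alpha_i|,|\beta_l|\le1,\tag{6}$$

with at most $n$ factors in all. Then $\|b\|_1\le2^n|b_*|$. The power series coefficients of $\prod_i(1-\alpha_iz)^{-1}$ are dominated by those of $(1-z)^{-n}$. Thus exact division of a polynomial of degree below $p+n$ by the first product multiplies its norm by at most $\binom{p+2n}{n}$. Reversing the coefficients gives the same bound for the second product. Apply both divisions to $by$. ∎

**Lemma 2.** For $j\le q$, every unit vector $\varphi$ with $\|\Sigma'\varphi\|\le s_j$ satisfies $\varphi'C\varphi\lesssim s_j+c_{\min}$.

*Proof.* We first find a short filter with small output variance. Specifically, we find $d\le\min(4q,p-1)$ and a real unit vector $a=(a_0,\dots,a_d)$ such that $w_t=\sum_ia_ix_{t+i}$ satisfies

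$$\sigma^2:=\operatorname{var}(w_t)\lesssim s_j+c_{\min}.\tag{7}$$

Let $y$ be a unit eigenvector of $C$ for $c_{\min}$. If $q>p/4$, take $d=p-1$ and $a=y$.

If $q\le p/4$, take $d=2q$. Choose $a$ so that both zero-padded vectors $(a,0)$ and $(0,a)$ in $\mathbb R^p$ are orthogonal to the first $j-1$ right singular vectors of $H$. This imposes fewer than $d+1$ linear constraints. The images of both vectors under $H$ have norm at most $s_j$, so

$$\Big|\sum_ia_i\gamma(t+i)\Big|\le s_j\qquad(1\le t\le2p-d-1).$$

The autocovariance of $w$ therefore satisfies

$$|\gamma_w(t)|\le\sqrt{d+1}\,s_j\qquad(d<|t|\le2p-d-1).\tag{8}$$

The variable $\sum_uy_uw_u=\sum_ia_i\sum_uy_ux_{u+i}$ has variance at most $(d+1)c_{\min}$. Its covariance with $w_t$ is $\sum_u\gamma_w(t-u)y_u$.

Let $b$ be the restriction of $\gamma_w$ to $[-d,d]$. The convolution $b*y$ is supported on $[1-d,p+d]$. For $t$ in this range, $|t-u|\le p+d-1\le2p-d-1$. The Cauchy–Schwarz inequality and (8) give

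$$|(b*y)(t)|\le\sqrt{d+1}\,\big(\sigma\sqrt{c_{\min}}+\sqrt p\,s_j\big).$$

On the other hand, $\|b\|_1\ge\sigma^2$ and $\|y\|_1\ge1$. Lemma 1 with $n=2d$ yields $\sigma^2\lesssim\sigma\sqrt{c_{\min}}+s_j$, which implies (7).

We next turn the filter into a predictor. Factorise $a(z)$ as in (6). Its constant has modulus at least $2^{-d}$, and $|z-\beta|=|1-\bar\beta z|$ on the unit circle. By the spectral representation, there is consequently a real filter $\prod_{i=1}^d(1-\alpha_iL)$, with $L$ the lag operator and $|\alpha_i|\le1$, whose output has variance at most $4^d\sigma^2$.

Solve this recursion forwards for $x_1,\dots,x_p$, starting from $x_{1-d},\dots,x_0$. The first $p$ coefficients of the inverse filter have absolute sum at most $\binom{p+d}{d}\lesssim1$. Thus

$$Y_1=DY_0+U,\qquad\|D\|\lesssim1,\qquad\mathbb E\|U\|^2\lesssim\sigma^2,$$

for a deterministic matrix $D$. Put $V=\varphi'C\varphi$. Multiplying by $\varphi'$ and taking covariances with $\varphi'Y_1$ gives

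$$V\le s_j\|D\|+(V\,\mathbb E\|U\|^2)^{1/2}.$$

Hence $V\lesssim s_j+\sigma^2$, and (7) completes the proof. ∎

Let $J$ reverse the coordinates. Since $JCJ=C$ and $J\Sigma J=\Sigma'$, Lemma 2 applies to both $\varphi_j$ and $J\psi_j$. In (5), use the first bound when $s_j\le c_{\min}$ and the second otherwise. Every term is $\lesssim1$, which proves the upper bound in Theorem 3(ii). ∎

### A.5 Lower bounds in Theorem 3

We use periodic records of period $N\in\{2p,4p\}$. Let $z_k=e^{2\pi\mathrm ik/N}$ for $-N/2<k\le N/2$. Weights $f_k=f_{-k}\ge0$, with indices modulo $N$, define the autocovariance

$$\gamma_f(t)=N^{-1}\sum_kf_kz_k^t.$$

The matrices $C$, $\Sigma$ and $\Sigma_2=\operatorname{cov}(Y_2,Y_0)$ are linear in $f$. Each is a submatrix of a circulant with eigenvalues $f_k$, so each has norm at most $\max_kf_k$. Write $e=p^{-1/2}(1,\dots,1)'$.

Here $C$ may be singular, and we put $B=\Sigma C^+$, using the Moore–Penrose inverse. The next lemma passes from these degenerate records to autoregressions. The matrix in its part (i) has the form used in the realisation algorithm of Juang and Pappa (1985).

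**Lemma 3.** Suppose that at most $p$ weights are non-zero and that $s_q>0$. Then $B\Sigma=\Sigma_2$, and the following hold.

(i) If $s_q>s_{q+1}$, then $\rho^*(p,q)\ge\rho(A)$, where

$$A=\Phi_q'B\Phi_q=\Phi_q'\Sigma_2\Psi_q\operatorname{diag}(s_1,\dots,s_q)^{-1}.$$

(ii) If $N=2p$, then $\Sigma$ is symmetric and $\Sigma_2=C$. Even without a gap, $\rho^*(p,q)\ge\rho(A)$ for some choice of $\Phi_q$ consisting of eigenvectors of $\Sigma$. For this choice,

$$\rho(A)\ge\lambda_{\min}(\Phi_q'C\Phi_q)/s_q.\tag{9}$$

*Proof.* The record is a combination of at most $p$ distinct exponentials, so one day determines it linearly. Thus $Y_1=DY_0$ for some matrix $D$, and $B=DCC^+$. The range of $\Sigma$ lies in that of $C$, whence $B\Sigma=D\Sigma=\Sigma_2$.

Add $\delta>0$ to $\gamma(0)$. The covariance matrix of $2p$ consecutive readings becomes positive definite. By the Yule–Walker equations, it belongs to a Gaussian autoregression of order $2p-1$. The matrix $\Sigma$ is unchanged, and $\Sigma(C+\delta I)^{-1}\to B$ as $\delta\to0$. Taking $K=p$ proves (i).

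For $N=2p$ we have $\gamma(p+t)=\gamma(p-t)$ and $\gamma(2p+t)=\gamma(t)$, which gives the first assertions of (ii).

Among symmetric Toeplitz matrices, those with distinct singular values are dense. Indeed, the discriminant of the characteristic polynomial of $\Sigma^2$ is a polynomial in the entries. It is non-zero at the tridiagonal matrix with diagonal entries 3 and off-diagonal entries 1.

After adding $\delta$ to $\gamma(0)$, we may therefore change $\gamma(1),\dots,\gamma(2p-1)$ by at most $\delta^3$, so that $\Sigma$ is symmetric with distinct singular values. For small $\delta$, positive definiteness is preserved and the regression matrix changes by $O(\delta)$. Along a subsequence, the leading $q$ eigenvectors converge to an admissible $\Phi_q$. This gives $\rho^*(p,q)\ge\rho(A)$.

Finally, put $G=\Phi_q'C\Phi_q$, and let $M$ be the diagonal matrix of the retained eigenvalues. Then $A=GM^{-1}$ has the same eigenvalues as the symmetric matrix $G^{1/2}M^{-1}G^{1/2}$, whose norm is at least $\lambda_{\min}(G)/s_q$. ∎

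**The case $q=1$.** Take $N=2p$, $m=\lfloor\log_2p\rfloor$ and

$$f_k=\sum_{l=0}^{m-1}(1-|k|/2^l)_+.$$

Fewer than $p$ weights are non-zero, and $\gamma_f$ is a sum of Fejér kernels. For $1\le t\le p$,

$$0\le\gamma_f(t)\le\frac1{2p}\sum_{l\ge0}\min\Big\{2^l,\frac{p^2}{2^lt^2}\Big\}\le\frac2t.$$

Hence $0\le\gamma_f(t)\le2/t+2/(2p-t)$ for $0<t<2p$. Hilbert's inequality states that the matrix $(1/(u+v-1))$ has norm at most $\pi$, so $\|\Sigma\|\le4\pi$.

Now increase $f_0$ by $32\pi$, which adds $16\pi ee'$ to $\Sigma$. The largest eigenvalue lies in $[12\pi,20\pi]$, and all others have modulus at most $4\pi$. From $12\pi\le16\pi(e'\varphi_1)^2+4\pi$ we obtain $(e'\varphi_1)^2\ge1/2$. Since $C\succeq(m/2)ee'$, inequality (9) gives $\rho^*(p,1)\ge m/(80\pi)$.

**The case $q=2$.** Take $N=4p$ and $\theta=e^{-\alpha/p}$, with $\alpha\in(0,1)$ to be fixed below. The periodic autocovariance equal to $\theta^{|t|}$ for $|t|\le2p$ has weights

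$$\frac{(1-\theta^2)\{1-(-1)^k\theta^{2p}\}}{|z_k-\theta|^2}>0.$$

Those with $|k|\ge p/2$ are at most $8/p$. Delete them, and increase $f_0$ by $4\tau/p$, where $\tau$ is a large constant. At most $p$ weights remain, and

$$\Sigma=\omega ab'+(\tau/p)ee'-E,\qquad\|E\|\le8/p.$$

Here $\omega\asymp p$, and $a,b$ are the unit vectors proportional to $(\theta^u)$ and $(\theta^{-u})$. Let $a_\perp$ and $b_\perp$ be the normalised components of $e$ orthogonal to $a$ and to $b$. The number $\nu=1-(a'e)^2=1-(b'e)^2$ has a positive limit as $p\to\infty$.

A perturbation of relative size $t$ moves the leading singular vectors of a rank-one matrix by $O(t)$. Thus $s_1\asymp p$, $\varphi_1=a+O(p^{-2})$ and $\psi_1=b+O(p^{-2})$. For large $p$,

$$p(I-\varphi_1\varphi_1')\Sigma(I-\psi_1\psi_1')=\tau\nu\,a_\perp b_\perp'+E_1,\qquad\|E_1\|\le9.$$

For large fixed $\tau$, it follows that $s_2\asymp1/p$ and $s_2>s_3$. Moreover, $\varphi_2$ and $\psi_2$ are within $O(1/(\tau\nu))$ of $a_\perp$ and $b_\perp$.

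In operator norm, $\Sigma_2=(\theta^{2p-|u-v|})_{u,v}+O(1/p)$, and so $\|\Sigma_2\|\le p+o(1)$. By Riemann sums,

$$p^{-1}a_\perp'\Sigma_2b_\perp\longrightarrow I(\alpha)=e^{-2\alpha}\int_0^1\!\!\int_0^1h_\alpha(u)\,e^{\alpha|u-v|}\,h_\alpha(1-v)\,du\,dv,$$

where $h_\alpha$ is the normalised component of $1$ orthogonal to $e^{-\alpha u}$ in $\mathcal L_2[0,1]$. As $\alpha\to0$, we have $h_\alpha(u)=\sqrt3(2u-1)+O(\alpha)$. Expanding the exponential gives $I(\alpha)=\alpha/5+O(\alpha^2)$.

Fix $\alpha$ with $I(\alpha)>0$, and then fix $\tau$ large. For some $c>0$ and all large $p$,

$$\operatorname{tr}A=\frac{\varphi_1'\Sigma_2\psi_1}{s_1}+\frac{\varphi_2'\Sigma_2\psi_2}{s_2}\ge cp^2.$$

Lemma 3(i) gives $\rho^*(p,2)\ge cp^2/2$.

**The case $3\le q<p/20$.** Take $N=2p$, $m=\lfloor(q-1)/2\rfloor\ge q/4$ and $\theta=1-1/p$. Put

$$g_k=|z_k-\theta|^{-2m},\qquad f_k=g_k\,1\{|k|<p/2\}+2\tau\,1\{k\text{ even},\ |k|\le2q\},$$

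with $\tau>1$ chosen below. At most $p$ of the $f_k$ are non-zero. Since $g_k\le1$ for $|k|\ge p/2$,

$$\Sigma=\Sigma_g+\tau\Pi-E,\qquad\|E\|\le1.\tag{10}$$

Here $\Sigma_g$ corresponds to the weights $g$, and $\Pi$ is the projection onto the $2q+1$ orthogonal vectors $(z_k^u)_u$ with $k$ even and $|k|\le2q$.

Write $|z-\theta|^{2m}=\sum_{|l|\le m}b_lz^l$ on the unit circle. Then

$$\sum_lb_l\gamma_g(t+l)=N^{-1}\sum_kz_k^t=0\qquad(0<t<2p).$$

Thus the columns of $\Sigma_g$ obey a recurrence with characteristic roots $\theta$ and $1/\theta$, each of multiplicity $m$. In particular, $\operatorname{rank}\Sigma_g\le2m\le q-1$. Weyl's inequalities show that the $q$-th singular value of $\Sigma_g+\tau\Pi$ equals $\tau$, so

$$|s_q-\tau|\le1.\tag{11}$$

Let $a$ be the monic polynomial whose roots are these $2m$ roots together with the $z_k$ defining $\Pi$. Its degree is $n=2m+2q+1\le3q$. Its roots are closed under inversion and lie within $2\pi q/p$ of 1. Let $\mathcal V\subset\mathbb R^p$ be the solution space of the corresponding recurrence. It contains the range of $\Sigma_g+\tau\Pi$.

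For $v\in\mathbb R^p$, define

$$\hat v(z)=\sum_{u=1}^pv_uz^{u-1},\qquad\|v\|_{\rm low}^2=\frac1{2p}\sum_{|k|\le10q}|\hat v(z_k)|^2\le\|v\|^2.$$

We claim that, for an absolute constant $c_3\ge1$,

$$\|v\|_{\rm low}\ge c_3^{-q}\|v\|\qquad(v\in\mathcal V).\tag{12}$$

To prove this, note that the recurrence removes the coefficients of $z^n,\dots,z^{p-1}$ from $a\hat v$. Hence $a\hat v=P_0+z^pP_1$, with $\deg P_0,\deg P_1<n$. Since $z_k^p=(-1)^k$, the values $a(z_k)\hat v(z_k)$, for $k$ of one parity, are those of a single polynomial of degree below $n$.

Interpolate this polynomial at the $n$ nodes $z_l$ with $1\le l\le2n$ of that parity. At each node, $|a(z_l)|\le(8\pi q/p)^n$. Using $|z_l-z_i|\ge2|l-i|/p$ and $n-1\ge2q$, the product over the other nodes satisfies

$$\prod_{i\ne l}|z_l-z_i|\ge(2/p)^{n-1}(n-1)!\ge(q/p)^{n-1}.$$

For $|k|>10q$, put $d_k=|z_k-1|\ge2|k|/p$. Then $|z_k-z_i|\le2d_k$ for every node, and $|a(z_k)|\ge(d_k/2)^n$. Lagrange's formula yields

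$$|\hat v(z_k)|\le n(32\pi)^n\,\frac q{|k|}\,\max_{1\le l\le2n}|\hat v(z_l)|.$$

Square and sum over $|k|>10q$. As $2n\le6q$, Parseval's identity gives (12).

Now take $\tau=1+4c_3^q$, and take $\Phi_q$ from Lemma 3(ii). A unit vector $y$ in its span equals $\Sigma h$ for some $h$ with $\|h\|\le1/s_q$. By (10) and (11), $y$ lies within $c_3^{-q}/4$ of $\mathcal V$. Hence (12) gives $\|y\|_{\rm low}\ge c_3^{-q}/2$.

For $|k|\le10q$ we have $f_k\ge\{p/(33q)\}^{2m}$. Therefore

$$y'Cy=\frac1{2p}\sum_kf_k|\hat y(z_k)|^2\ge\frac{c_3^{-2q}}4\Big(\frac p{33q}\Big)^{2m}.$$

Together with (9) and (11), this gives an absolute constant $c_4$ such that

$$\rho^*(p,q)\ge c_4^{-q}(p/q)^{q/2}.\tag{13}$$

**The case of $q$ comparable to $p$.** We use a periodic analogue of the prolate matrix of Slepian (1978). Take $N=2p$ and $m=\lfloor q/2\rfloor$. Let $f_k=1$ for $|k|\le m$, and also for $k=p$ when $q$ is odd. Set the other weights to zero. Exactly $q+1\le p$ weights are non-zero, so $C$ has rank $q+1$. Since $B\Sigma=C$, so does $\Sigma$.

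The covariance matrix of two successive days is now an orthogonal projection. Hence

$$C^2+\Sigma^2=C,\qquad C\Sigma+\Sigma C=\Sigma.\tag{14}$$

If $\Sigma\varphi=\mu\varphi$ with $\mu\ne0$ and $\|\varphi\|=1$, the second identity gives $\varphi'C\varphi=1/2$. It follows that $\varphi'B\varphi=1/(2\mu)$.

By periodicity, the eigenvalues of $B$ are $0$ or $\pm1$. The matrix $\Phi_q$ omits just one eigenvector from the range of $\Sigma$, which contains the range of $B$. Comparing traces gives

$$q\rho(A)\ge|\operatorname{tr}A|\ge\frac1{2s_{q+1}}-p.$$

By the first identity in (14), $s_{q+1}^2$ is at most the smallest non-zero eigenvalue of $C$. This eigenvalue is the least proportion of its two-day sum of squares that a combination of the chosen harmonics can place in one day. The combination $\{1+\cos(\pi t/p)\}^m$ equals $2^m$ at $t=0$, and is at most one on $p$ consecutive integers. After a shift in time, it shows that $s_{q+1}^2\le p4^{-m}$. Thus

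$$\rho^*(p,q)\ge\big(2^{m-1}p^{-1/2}-p\big)/q.\tag{15}$$

**Completion of the proof.** Put $c_5=\max(20,c_4^4)$. If $q\ge3$ and $p/q>c_5$, then (13) gives $\log\rho^*(p,q)\ge(q/8)\log(2p/q)$. If $p/q\le c_5$ and $p$ is large, then (15) gives $\log\rho^*(p,q)\ge q/4$, while $\log(2p/q)\le\log(2c_5)$. Together with the case $q=2$, these bounds prove Theorem 3(ii). ∎
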